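# Content Sharing Design with Unobserved Privacy Costs: No Finite Set of Least-Risk Networks in Degree Four or More

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the networked disclosure game with equal weights and independent privacy costs, when the platform must fix a $d$-regular network knowing only the cost distributions. For identically distributed costs, minimizing the largest probability that a user falls silent is the least-risk network problem of Blume, Easley, Kleinberg, Kleinberg and Tardos (FOCS 2011). They showed that two graphs contain an optimum for every distribution when $d=2$. Their work left open whether finitely many graphs suffice in higher degree. We prove that no finite set suffices for any $d\ge4$. For infinitely many $g$, there is an open set of distributions under which every optimal network is locally a tree of triangles, and its shortest other induced cycles have length exactly $g$. Averaged versions hold for the expected number of disclosing users and, when $d\ge64$, for expected social welfare. For certain degrees and distributions we identify the least-risk networks: they are generalized polygons. Finally, when the input is a degree and a finite list of user types, with zero costs allowed, no algorithm approximates the optimal disclosure rate to a prescribed accuracy.

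## 1 INTRODUCTION

People in online communities share personal information when enough of their peers do the same. Jia et al. [2023] model this behavior as the *networked disclosure game (NDG)*. A platform decides who sees whom, and each user weighs the support of disclosing neighbors against a privacy cost. They seek the networks that produce high social welfare, prove that the design problem is NP-hard, and give exact and heuristic algorithms. These algorithms take each user's cost as input. As the authors observe, such costs are difficult to measure.

We consider a platform that knows only how costs are distributed, and that shows each user $d$ peers of equal weight. One very private user may then cause her neighbors to withdraw, and the withdrawal may spread. Should the platform build small closed groups, spread its connections widely, or do something in between?

With independent, identically distributed costs, this is the question that Blume et al. [2011] studied for cascading failures. They call a set of $d$-regular graphs *sufficient* if, for every distribution, it contains a graph that minimizes the largest failure probability. For $d=2$, the triangle and the infinite path are sufficient. For larger $d$ the clique and the tree are not, because a tree of triangles sometimes beats both. It remained possible that a few more shapes would complete the list.

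We show that the list is infinite for every $d\ge4$ (Theorem 3.2 and Corollary 3.3). The distribution can force the shortest induced cycles other than triangles to have a prescribed, arbitrarily large length. The same phenomenon occurs for the expected number of disclosing users and, when $d\ge64$, for expected social welfare. In some cases we determine the optimum exactly (Theorem 3.4). For instance, the line graph of the Tutte 12-cage, with 189 users, is the unique least-risk connected 4-regular network for an open set of distributions. With several user types, zero costs allowed and $d$ part of the input, the optimal disclosure rate is uncomputable (Theorem 3.5).

The main result comes from two opposing effects of a cycle of length $k$. The cycle makes two routes of withdrawal overlap, which can bring a benefit proportional to $k-1$. Next to a triangle, it also lets one withdrawal reach a user through three neighbors, which causes harm proportional to $k$. The ratio $k/(k-1)$ is strictly decreasing, so the break-even point can be placed between consecutive lengths. Both effects decay geometrically in $k$, so the shortest helpful length decides the design.

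## 2 RELATED WORK

**Network design for games.** Kempe et al. [2020] modify networks to induce equilibria of public goods games. Jia et al. [2023] do so for self-disclosure, and compute the best equilibrium with a peeling procedure called MaxInvest. Both works assume known payoffs. We keep the game and the equilibrium selection of Jia et al., and make the costs random.

**Cascade resilience.** Random thresholds are a standard model of social influence [Granovetter, 1978, Kempe et al., 2003]. The closest work to ours is Blume et al. [2011]. The risk objective, the notion of a sufficient set, the comparison of graphs through power series, and the usefulness of trees of triangles all come from that paper. Heinecke et al. [2013] study a bipartite analogue under independent cascades, and solve its smallest nontrivial degree. High-girth graphs are also optimal in a different model with independent edge failures [Brand et al., 2026]. To our knowledge, whether a finite sufficient set exists had not been decided for any $d\ge3$.

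**Tools.** Our expansion over connected subgraphs is the classical linked-cluster method [Sykes et al., 1966]. The cycle count in Section 4.4 is a standard Moore-type bound; compare Jajcay et al. [2018]. Section 5 starts from the undecidability of subgroup tests [Bowen et al., 2024, 2025] and borrows their device of recording bits with a fixed-point-free involution.

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 MODEL

**Networked Disclosure Game.** A *network* is a simple $d$-regular graph $G$, finite or countably infinite. User $v$ has a cost $c_v\in[0,d+1]$, chooses $x_v\in\{0,1\}$, and receives
$$U_v=x_v\Big(\sum_{y\sim v}x_y-c_v\Big).$$
Ties are broken in favor of disclosure. Dividing weights and costs by $d+1$ gives the normalization of Jia et al. [2023].

Define the *surplus* $\sigma_v=\max(d-c_v,0)$ and the *threshold* $\ell_v=\lfloor d-c_v\rfloor+1$. Let $f_v(A)$ be the number of neighbors of $v$ in a set $A$. In the welfare-maximizing equilibrium, the set $F$ of *silent* users is obtained by starting from the empty set and repeatedly adding every $v$ with $f_v(F)\ge\ell_v$. This is MaxInvest. The resulting utility is
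$$U_v=\sigma_v-\min(f_v(F),\sigma_v).$$

**Design with Unobserved Costs.** The platform chooses $G$ first. Costs are then drawn independently, and the users play the equilibrium above. Except in Theorem 3.5, all costs have the same distribution. The platform minimizes one of three objectives:
$$\mathrm{Risk}(G)=\sup_v\Pr[v\in F],\qquad \mathrm{Sil}(G)=\frac{\mathbb E|F|}{n},\qquad \mathrm{Loss}(G)=\frac1n\sum_v\mathbb E\min(f_v(F),\sigma_v).$$
The last two are defined for finite networks, with $n$ users, and their infima are taken over all $n$. Minimizing Sil maximizes the disclosure rate. Minimizing Loss maximizes expected social welfare per user. Positive costs give thresholds in $\{0,\dots,d\}$, and Risk is then the objective of Blume et al. [2011].

### 3.2 MAIN RESULTS

The *link* of a user is the graph induced by her neighbors. She is *matched* if the edges of her link are exactly $\lfloor d/2\rfloor$ disjoint edges. A *$k$-hole* is an induced cycle of length $k\ge4$.

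**Definition 3.1.** *A pair $(d,g)$ is* admissible *if $d\ge4$, $g\ge6$ is even, and $g$ is divisible by $4$ when $d$ is odd. Given $g$, a user is* defective *if she is unmatched or lies on a hole shorter than $g$. We write $\mathcal C_g$ for the class of networks with no defective user.*

**Theorem 3.2.** *(Structure) Let $(d,g)$ be admissible and $0<\eta<1$. Fix one of the three objectives, with $d\ge64$ if it is Loss. There are $\delta>0$ and a distribution of positive costs such that the following holds for it, and for every distribution sufficiently close to it in total variation.*

1. *For Risk: every network within $\delta$ of the infimum belongs to $\mathcal C_g$, and each of its users lies on a $g$-hole.*
2. *For Sil and Loss: every $n$-user network within $\delta$ of the infimum has at most $\eta n$ defective users and at least $(1-\eta)n/g$ holes of length $g$.*

**Corollary 3.3.** *(No finite sufficient set) For every $d\ge4$, no finite set of networks contains a minimizer of Risk for every distribution of positive costs. Likewise, no finite set of sequences of finite networks contains, for every such distribution, a sequence approaching the infimum of Sil. The latter statement also holds for Loss when $d\ge64$.*

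*Proof.* A network satisfies conclusion 1 for at most one $g$. For conclusion 2, take $\eta=d^{-g}$. Each user lies on at most $d^g$ holes of length $g$, so at least $nd^{-g}/2$ users lie on such holes. These users are defective for every $g'>g$, and there are more than $nd^{-g'}$ of them. Hence one sequence serves at most one $g$. □

A *generalized $g$-gon of order $(2,q)$* is a system of points and lines with three points on each line and $q+1$ lines through each point, whose incidence graph has diameter $g$ and girth $2g$. Its *collinearity graph* joins points that lie on a common line.

**Theorem 3.4.** *(Exact optima) Let $(d,g)$ be admissible with $d$ even, and suppose that a generalized $g$-gon of order $(2,d/2-1)$ exists. For an open set of distributions, which contains a distribution of positive costs, the collinearity graphs of these polygons have strictly smaller Risk than all other connected networks. They also have strictly smaller Sil than all other finite connected networks.*

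For $d=4$ and $g=6,8,12$, the optimum is therefore unique. It is the line graph of the Heawood graph, the Tutte–Coxeter graph and the Tutte 12-cage, respectively, since these cubic cages are unique [Exoo and Jajcay, 2013]. The theorem also applies to $(d,g)=(18,6)$ and $(10,8)$, where the optimal networks have 819 and 1755 users [Van Maldeghem, 1998].

**Theorem 3.5.** *(Uncomputability) No algorithm solves the following problem. The input is a degree $d$, a rational $\varepsilon>0$, and a finite list of types, each with a rational cost distribution on $\{0,\dots,d+1\}$. The task is to approximate within $\varepsilon$ the infimum of Sil over finite $d$-regular networks with equally many users of each type.*

In particular, no computable function of this input bounds the size of a smallest $\varepsilon$-optimal network, since otherwise exhaustive search would solve the problem.

## 4 DESIGN FOR A HOMOGENEOUS POPULATION

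After fixing the distribution in Section 4.1, we separate two subproblems.

**Inner problem.** Given a network, estimate each user's contribution to the objective (Section 4.2).

**Outer problem.** Use these estimates to compare all networks (Sections 4.3 and 4.4).

### 4.1 THE COST DISTRIBUTION

Let $j=2$ for even $d$ and $j=1$ for odd $d$. At a matched user, at least $j$ of any two incident edges lie in triangles. We treat the objectives together, using the following constants.

| | $\alpha_1$ | $\alpha_2$ | $\beta$ | $w$ | $W$ | $W'$ |
|---|---|---|---|---|---|---|
| Risk, Sil | $1$ | $1$ | $0$ | $1/10$ | $w$ | $w$ |
| Loss | $d-1$ | $d-3$ | $2$ | $\frac{4}{j(d-3)}$ | $w(d-3)$ | $(1-w)W$ |

Set
$$\theta=jW+\frac{jW-\beta}{g-3/2},\qquad \zeta=\frac{\alpha_1-\theta}{\alpha_2},\qquad \kappa=\theta+\frac\beta2,\qquad \rho=W'(1+2\zeta).$$
In both cases $0<\zeta<1$ and
$$j\rho>2\kappa. \tag{1}$$
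For the first row, $\theta\le 11jw/9<1/4$, so $j\rho=jw(3-2\theta)>5jw/2>2\theta$. For the second row, $4<\theta\le40/9$ and $d\ge64$, so
$$j\rho\ge4\cdot\tfrac{57}{61}\big(3-\tfrac{44}{549}\big)>10.9>\tfrac{98}{9}\ge2\kappa .$$

Define $\gamma_k(i)=ikW-(k-1)\theta-\beta$, which increases with $i$. Then
$$\gamma_k(j)=(jW-\beta)\,\frac{g-\frac12-k}{g-\frac32}. \tag{2}$$
Thus $\gamma_k(j)>0$ for $k<g$, whereas $\gamma:=-\gamma_g(j)>0$.

For small $t>0$, put $s=t^g$ and let $\nu_t$ be the following distribution.

| cost | $d+1$ | $d-1+t$ | $d-1$ | $d-3+t$ | $t$ |
|---|---|---|---|---|---|
| threshold | $0$ | $1$ | $2$ | $3$ | $d$ |
| surplus | $0$ | $1-t$ | $1$ | $3-t$ | $d-t$ |
| probability | $s$ | $t$ | $\zeta t$ | $w$ | the rest |

All $O(\cdot)$ terms refer to $t\to0$. Unless stated otherwise, their constants depend only on $d$ and $g$.

Users of threshold $0$ are *seeds*, and users of threshold at most $2$ are *fragile*. A *cluster* is a component of the graph induced by the fragile users. At most $(ed)^m$ connected sets of size $m$ contain a given user. Such a set is entirely fragile with probability at most $(3t)^m$, and is entirely fragile and contains a seed with probability at most $ms(3t)^{m-1}$.

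Hence cluster sizes have exponential tails. A given user's cluster contains a seed and has more than $k$ users with probability $O(st^k)$. By the same count, the clusters adjacent to a given user contain two seeds in total with probability $O(s^2)=O(st^g)$.

### 4.2 INNER PROBLEM: EXPANDING THE EQUILIBRIUM

Let $F_0$ be the silent set obtained when only fragile users may fall silent. Let $F_1=\{v:f_v(F_0)\ge\ell_v\}$. Then $F_0\subseteq F_1\subseteq F$, and no user of $F_1\setminus F_0$ is fragile.

For Risk and Sil, put $X_v=\mathbf 1[v\in F_0]$ and $Y_v=\mathbf 1[v\in F_1\setminus F_0]$. For Loss, put
$$X_v=\mathbf 1[v\in F_0]\big(\sigma_v+d-f_v(F_0)\big),\qquad Y_v=\mathbf 1[v\in F_1\setminus F_0]\big(\sigma_v-f_v(F_0)+(1-t)b_v\big),$$
where $b_v$ counts the neighbors $y$ of $v$ with $f_y(F_1)\le\sigma_y+t$.

**Lemma 4.1.** *For every cost distribution, Risk is at least the supremum of $\mathbb E(X_v+Y_v)$ over users, and Sil and Loss are at least its average. For fixed small $t$, this expectation is continuous in the distribution at $\nu_t$, uniformly over $G$ and $v$.*

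*Proof.* The bounds for Risk and Sil follow from $F_1\subseteq F$.

For Loss, note that $\min(f_v(F_0),\sigma_v)$ equals $\sigma_v$ on $F_1$ and equals $f_v(F_0)$ elsewhere. Counting the edges that leave $F_0$ gives
$$\sum_v\min(f_v(F_0),\sigma_v)=\sum_vX_v+\sum_{v\in F_1\setminus F_0}\big(\sigma_v-f_v(F_0)\big).$$
Replacing $F_0$ by $F$ on the left decreases no term. If $f_y(F_1)\le\sigma_y+t$, it increases the term of $y$ by at least $(1-t)f_y(F_1\setminus F_0)$. Summing over these $y$ proves the bound.

Finally, $X_v+Y_v$ is bounded. It is determined by the costs within distance $3$ of $v$ and by the clusters that meet this ball. For distributions near $\nu_t$, these clusters have uniform exponential tails. Coupling the costs on a sufficiently large ball gives uniform continuity. □

The *level* of a user is $3$ if she is unmatched. Otherwise it is the length of the shortest hole through her, capped at $g$. Defective users are those of level less than $g$. We call $v$ *$k$-clean* if every user within distance $2g$ of $v$ has level at least $k$. Every user is $3$-clean.

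Let $\Delta$ be the infinite network formed by gluing triangles, and single edges when $d$ is odd, at vertices in a tree-like way, so that every user is matched. It has no holes and is vertex-transitive. Let $\Lambda$ be the value of $\mathbb EX_o$ at a user $o$ of $\Delta$.

For $k\ge4$, let $h_k(v)$ be the number of $k$-holes through $v$. Let $h_3(v)$ be the number of triangles through $v$ minus $\lfloor d/2\rfloor$.

**Lemma 4.2.** *If $3\le k\le g$ and $v$ is $k$-clean, then*
$$\mathbb EX_v=\Lambda-\big((k-1)\theta+\beta\big)h_k(v)\,st^{k-1}+O(st^k).$$

*Proof.* **Expansion.** Let $X_v(U)$ be the value of $X_v$ when only fragile users in $U$ may fall silent. For finite $S\ni v$, put
$$\phi(S,v)=\mathbb E\sum_{U\subseteq S}(-1)^{|S\setminus U|}X_v(U).$$
This depends only on the rooted induced graph $(G[S],v)$. The alternating sum vanishes unless $S$ is connected, is entirely fragile, and contains a seed. Möbius inversion and the counts in Section 4.1 give the absolutely convergent expansion $\mathbb EX_v=\sum_S\phi(S,v)$. Sets with more than $k$ users contribute $O(st^k)$ in total.

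**Comparison with $\Delta$.** Suppose $k\ge4$. Matching up triangles and single edges outward from $o$, we obtain a map $\pi$ from the ball of radius $g$ in $\Delta$ to $G$ with $\pi(o)=v$. At each interior vertex of the ball, it is an isomorphism of closed neighborhoods.

We claim that an induced path on $m\le k$ interior vertices maps to an induced path or to a $k$-hole. This is clear for $m\le3$. For larger $m$, its proper subpaths map to induced paths by induction. The images of its ends are then distinct, because only the last is adjacent to the image of vertex $m-1$. If these images are adjacent, we obtain an $m$-hole, which forces $m=k$.

Any two vertices of a connected set are joined by an induced path within it. Hence a connected set of at most $k$ vertices containing $o$ is mapped isomorphically, unless it is a path that maps onto a $k$-hole.

Conversely, let $S\ni v$ be connected with $|S|\le k$. Lifting a spanning tree from $o$ gives a connected preimage of the same size. If $S$ is not a hole, each such preimage is mapped isomorphically, so it equals this lift. If $S$ is a $k$-hole, it has exactly $k$ such preimages, the lifts of its $k$ spanning paths.

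Write $\Phi(H)=\sum_{x\in H}\phi(H,x)$, and let $C_k$ and $P_k$ be the cycle and the path on $k$ vertices. We have shown that
$$\mathbb EX_v-\Lambda=h_k(v)\big(\Phi(C_k)/k-\Phi(P_k)\big)+O(st^k). \tag{3}$$
For $k=3$, compare both $G$ and $\Delta$ with the $d$-regular tree. Each triangle replaces three paths, which again gives (3).

**Evaluation.** Regard $\sum_xX_x(U)$ as a multilinear polynomial in the membership indicators of $U$. Then $\Phi(H)$ is the expected coefficient of the product of all the indicators. Up to $O(st^k)$, we may assume that there is exactly one seed.

Up to $O(t)$, a user of threshold $i\in\{1,2\}$ who falls silent with $i$ silent neighbors adds $\alpha_i$ to $\sum_xX_x$. Each further edge inside the silent set subtracts $\beta$.

On $P_k$, the coefficient is nonzero only if the seed is an end and every other user has threshold $1$. Hence $\Phi(P_k)=2\alpha_1st^{k-1}+O(st^k)$.

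On $C_k$, fix the seed and let $z_1,\dots,z_{k-1}$ be the indicators of the other users in order.

- If two or more of them have threshold $2$, none of these falls silent, and the coefficient is $0$.
- If exactly one has threshold $2$, she falls silent exactly when all users are present. The coefficient is $\alpha_2$.
- If all have threshold $1$, user $i$ is silent with indicator $z_1\cdots z_i+z_i\cdots z_{k-1}-z_1\cdots z_{k-1}$. The coefficient is $(3-k)\alpha_1-\beta+O(t)$.

Therefore
$$\Phi(C_k)/k-\Phi(P_k)=\big((k-1)(\zeta\alpha_2-\alpha_1)-\beta\big)st^{k-1}+O(st^k).$$
Since $\zeta\alpha_2-\alpha_1=-\theta$, the lemma follows. □

We next describe how one seed can reach a user through three neighbors. For a $k$-hole $C$ through $v$, let $i_C(v)$ count the edges of $C$ at $v$ that lie in triangles. If $z$ completes such a triangle, we call $(C\setminus\{v\})\cup\{z\}$ a *fan* at $v$.

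**Lemma 4.3.** *Let $4\le k\le g$ and let $v$ be $k$-clean.*

*(a) A user outside a $k$-hole through $v$ has at most two neighbors on it.*

*(b) Every fan at $v$ is an induced path, and there are exactly $\sum_Ci_C(v)$ fans.*

*(c) Let $S\not\ni v$ be a connected set of at most $k$ users that contains at least three neighbors of $v$. Then $|S|=k$ and $f_v(S)=3$. If $k\ge5$, then $S$ is a fan.*

*(d) Let $S$ be a fan. At most one user outside $S\cup\{v\}$ has three or more neighbors in $S\cup\{v\}$. If $k\ge5$, no user does.*

*Proof.* (a) Three or more neighbors would cut the hole into at least three arcs. An arc with $a\ge2$ edges forms an $(a+2)$-hole with the outside user, so $a\ge k-2$. Two consecutive arcs cannot both have one edge, because that user is matched. So at least two arcs are long, and the total length is at least $2(k-2)+1>k$, a contradiction.

(b) Write $C=v\,x_1\cdots x_{k-1}$, with $z$ adjacent to $v$ and $x_1$. By (a), $z\,x_1\cdots x_{k-1}$ is an induced path. Its end $z$ is the only end whose neighbor on the path is adjacent to $v$. Hence the fan determines $z$ and $C$.

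(c) Take a shortest path in $S$ among those joining two nonadjacent neighbors of $v$. An inner vertex adjacent to $v$ would, by minimality, be adjacent to both ends. This is impossible because $v$ is matched. So the path forms a hole with $v$, and has at least $k-1$ users.

It follows that $S$ consists of this path $x_1\cdots x_{k-1}$ and a third neighbor $z$ of $v$, adjacent to some $x_i$. If $z$ is adjacent to an end, then $S$ is a fan. Otherwise, minimality applied to the paths from $z$ to the two ends gives $k-2\le i\le2$, so $k=4$.

(d) Use the notation of (b). By (a), such a user $y$ is adjacent to $z$ and to exactly two users of $C$. These are neither $v$ nor $x_1$, because $z$ is matched. So they are $x_a$ and $x_b$ with $2\le a<b$. The cycles $y\,z\,x_1\cdots x_a$ and $y\,x_b\cdots x_{k-1}\,v\,z$ are holes of lengths $a+2$ and $k-b+3$. Thus $k-2\le a<b\le3$. This forces $k=4$, and $y$ completes the unique triangle on $x_2x_3$. □

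**Lemma 4.4.** *Let $m_y$ be the degree of $y$ in the link of $v$. Then*
$$\mathbb EY_v\ge\rho\,st^2\sum_{y\sim v}\binom{m_y}{2}-O(st^3).$$
*If $4\le k\le g$ and $v$ is $k$-clean, then, summing over the $k$-holes through $v$,*
$$\mathbb EY_v\ge kW\,st^{k-1}\sum_Ci_C(v)-O(st^k).$$

*Proof.* We treat the first bound as the case $k=3$.

Outside an event of probability $O(st^k)$, at most one cluster adjacent to $v$ contains a seed, and that cluster has at most $k$ users. If $Y_v\ne0$ in this situation, the cluster has exactly $k$ users and $f_v(F_0)=\ell_v=3$. This is immediate for $k=3$, and follows from Lemma 4.3(c) otherwise. This outcome has probability $O(st^{k-1})$ and gives $Y_v\ge-t$. So the negative part of $Y_v$ has expectation $O(st^k)$, and it suffices to add the contributions of disjoint events.

Let $\mathcal E_S$ be the event that $\ell_v=3$, that $S\subseteq F_0$ contains exactly one seed, and that no other user within distance $2g$ of $v$ is fragile. We use it for connected triples in the link when $k=3$, and for fans when $k\ge4$. In each case these events are disjoint.

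Let $k=3$. Up to a factor $1+O(t)$, the probability of $\mathcal E_S$ is $3wst^2$ for an induced path and $3w(1+2\zeta)st^2$ for a triangle. For Risk and Sil, $Y_v=1$ on this event. For Loss, every neighbor of threshold $d$ is counted in $b_v$, so the conditional expectation of $Y_v$ is at least $(1-w)(d-3)-O(t)$.

The coefficient of $st^2$ is therefore at least $3W'\ge\rho$ for each induced path, and at least $3\rho$ for each triangle. The sum $\sum_y\binom{m_y}2$ counts each induced path once and each triangle three times. This proves the first bound.

Let $k\ge4$. A fan is an induced path, so its seed may be anywhere and its other users must have threshold $1$. Hence $\Pr[\mathcal E_S]=kwst^{k-1}(1+O(t))$. For Risk and Sil, again $Y_v=1$.

For Loss, consider any of the $d-3$ neighbors $y\notin S$ of $v$. She is not adjacent to $z$, and she has at most two neighbors on $C$. By Lemma 4.3(d), she has at most one further neighbor in $F_1$. Thus $f_y(F_1)\le3\le\sigma_y+t$, and $Y_v\ge d-3-O(t)$. Lemma 4.3(b) now gives the second bound. □

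Write $Z_v=\mathbb E(X_v+Y_v)-\Lambda$, and let $k(v)$ be the least level within distance $2g$ of $v$.

**Theorem 4.5.** *(Local bounds) There are constants $c_0,C_0>0$, depending only on $d$ and $g$, such that for small $t$ and every network,*
$$Z_v\ge st^{k(v)-1}\big(c_0\mathbf 1[v\text{ has level }k(v)]-C_0t\big)\qquad\text{if }k(v)<g, \tag{4}$$
$$Z_v\ge-st^{g-1}\big(\gamma h_g(v)+C_0t\big)\qquad\text{if }k(v)=g. \tag{5}$$

*Proof.* Let $k=k(v)$. For $k\ge4$, Lemmas 4.2 and 4.4 give
$$Z_v\ge st^{k-1}\sum_C\gamma_k(i_C(v))-O(st^k).$$
Since $i_C(v)\ge j$, both claims follow from (2).

For $k=3$, the same lemmas bound the coefficient of $st^2$ from below by
$$\rho\sum_y\binom{m_y}2-2\kappa h_3(v)=\sum_{y\sim v}(m_y-1)\Big(\frac{\rho m_y}2-\kappa\Big)-(2-j)\kappa .$$
A summand equals $\kappa$ when $m_y=0$, and equals $0$ when $m_y=1$. When $m_y\ge2$, it is at least $\rho-\kappa$, which exceeds $(2-j)\kappa$ by (1). So the expression vanishes if $v$ is matched. Otherwise the link has a vertex of degree at least two, or at least two isolated vertices, and the expression is bounded below by a positive constant. □

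We also need upper bounds, but only for particular finite networks.

**Lemma 4.6.** *Fix a finite $G\in\mathcal C_g$ in which $i_C(v)=j$ for every $g$-hole $C$ and every $v\in C$. With constants depending on $G$, the probability that $v$ is silent equals*
$$\Lambda-\gamma h_g(v)\,st^{g-1}+O(st^g).$$
*With the parameters for Loss, $\mathrm{Loss}(G)$ is the average of the same expression.*

*Proof.* If there is no seed, then $F$ is empty. Discarding an event of probability $O(st^g)$, we may otherwise assume that $G$ has one seed and at most $g$ fragile users. Then $F_0$ is connected.

If $F\ne F_0$, some user $v\notin F_0$ has at least three neighbors in $F_0$. By Lemma 4.3(c), $F_0$ is a fan at $v$, and $\mathcal E_{F_0}$ holds. By Lemma 4.3(d), $F=F_0\cup\{v\}$. For a given $v$, these events have total probability $jh_g(v)\,gw\,st^{g-1}+O(st^g)$.

The total welfare loss is $\sum_{x\in F}(\sigma_x+d-f_x(F))$. It equals $\sum_xX_x$ when $F=F_0$, and exceeds that sum by $d-3-t$ on the events above. Adding the estimate of Lemma 4.2 proves both claims. □

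### 4.3 ANALYSIS OF THE OUTER PROBLEM

For all $a,b\ge2$, there are finite bipartite graphs of arbitrarily large girth with degree $a$ on one side and degree $b$ on the other [Füredi et al., 1995]. We use them to build a benchmark.

**Lemma 4.7.** *For every admissible $(d,g)$, there is a finite network $G^*$ that satisfies the hypothesis of Lemma 4.6 and has every user on a $g$-hole.*

*Proof.* For even $m\ge4$, we first construct a cubic graph $Q_m$ of girth $m$ with every edge on an $m$-cycle. Take an $(m/2)$-regular graph of girth greater than $m$. Replace each vertex by an $m$-gon, and label alternate sides by the edges at that vertex. Glue sides with equal labels. The result is cubic, and every edge lies on a polygon.

A cycle shorter than $m$ would be covered by a connected family of fewer than $m$ polygons. Such a family is glued in the pattern of a tree, so its union has girth $m$. Thus no such cycle exists.

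For even $d$, let $H_0$ be the line graph of $Q_g$. It is 4-regular, and its holes correspond to the cycles of $Q_g$.

For odd $d$, obtain $H_0$ from $Q_{g/2}$ by replacing each vertex with a triangle. It is cubic. Its holes alternate between triangle edges and other edges, and are twice as long as the corresponding cycles of $Q_{g/2}$.

In both cases $H_0$ has all the required properties, with degree $4$ or $3$ in place of $d$. It remains to add $a=\lfloor(d-3)/2\rfloor$ triangles at every user. If $a>0$, take a bipartite graph with degrees $a|V(H_0)|$ and $3$, and girth greater than $2g$. Replace each vertex of the first side by a copy of $H_0$, assigning $a$ of its edges to each user of the copy. Replace each vertex of the second side by a triangle on its three assigned users.

Suppose a cycle of length at most $g$ uses an edge of a new triangle $T$ and differs from $T$. It contains a path between two users of $T$ that avoids the edges of $T$. This gives a cycle of length at most $2g$ in the bipartite graph, a contradiction. So the new triangles are the only new cycles of length at most $g$, and the required properties persist. □

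*Proof of Theorem 3.2.* By Lemmas 4.6 and 4.7, the objective of $G^*$ under $\nu_t$ is at most
$$\Lambda-\gamma st^{g-1}+O(st^g). \tag{6}$$

**Risk.** If $G$ has a defective user, choose one of least level. By (4), she has $Z_v>0$ for small $t$. If $G\in\mathcal C_g$ has a user on no $g$-hole, then (5) gives $Z_v\ge-C_0st^g$. In both cases, the lower bound of Lemma 4.1 exceeds (6) by at least $\gamma st^{g-1}/2$.

**Sil and Loss.** Let $B=\{v:k(v)<g\}$, which contains every defective user. Call $v\in B$ *dominant* if her level is $k(v)$.

From any nondominant $v\in B$, move to a user of level $k(v)$ within distance $2g$, and repeat. Each move lowers the level. Within $g$ moves we reach a dominant user of level at most $k(v)$, and we charge $v$ to her. Dominant users are charged to themselves. Each receives at most $M=d^{2g^2+1}$ charges.

By (4), the users charged to a dominant user of level $k$ contribute at least $st^{k-1}(c_0-MC_0t)$ to $\sum_vZ_v$. For small $t$ this is at least $c_0st^{g-2}/2$. Combining with (5),
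$$\frac1n\sum_vZ_v\ge st^{g-1}\left(\frac{c_0|B|}{2Mtn}-\frac\gamma n\sum_{v\notin B}h_g(v)-C_0t\right). \tag{7}$$

If more than $\eta n$ users are defective, the bracket is positive for small $t$, since $h_g(v)\le d^g$. If there are fewer than $(1-\eta)n/g$ holes of length $g$, the bracket is at least $-(1-\eta)\gamma-C_0t$. In both cases, the lower bound of Lemma 4.1 exceeds (6) by at least $\eta\gamma st^{g-1}/2$.

**Nearby distributions.** How small $t$ must be does not depend on $G$. Fix such a $t$. The lower bounds of Lemma 4.1 are uniformly continuous at $\nu_t$, and the objective of the finite network $G^*$ is continuous. So at least half of the gap persists in a neighborhood of $\nu_t$. Any smaller $\delta>0$ proves the theorem. □

### 4.4 EXACT SOLUTIONS

*Proof of Theorem 3.4.* Let $G$ be connected and let $v$ be $g$-clean. Let $I$ be the incidence graph between the users within distance $2g$ of $v$ and the triangles containing them.

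Each edge at a matched user lies in exactly one triangle, so a shortest cycle of $I$ has at least four users. They form a hole, since a chord would give a shorter cycle. Hence $I$ has girth at least $2g$, and the $g$-holes through $v$ correspond to its $2g$-cycles through $v$.

There are $d(d-2)^{g/2-1}$ nonbacktracking walks of length $g$ from $v$ in $I$. Two such walks with the same endpoint form a $2g$-cycle. In particular, at most $d/2$ of them share an endpoint, one through each triangle there. Therefore
$$h_g(v)\le h^*:=d(d-2)^{g/2}/4 .$$
Equality holds exactly when every user at distance $g$ from $v$ in $I$ has all her triangles at distance $g-1$. In that case $G$ lies within distance $g/2$ of $v$, so it has at most $d^g$ users and belongs to $\mathcal C_g$.

If equality holds at every user, the incidence graph has diameter $g$ and girth $2g$. Then $G$ is the collinearity graph of a generalized $g$-gon. Conversely, every such collinearity graph belongs to $\mathcal C_g$ and attains $h^*$ at every user. There are finitely many of them. By Lemma 4.6, each has Risk and Sil equal to $\Lambda-\gamma h^*st^{g-1}+O(st^g)$.

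Now let $G$ be any other connected network. It has a defective user, or it lies in $\mathcal C_g$ and has a user with $h_g\le h^*-1$. Theorem 4.5 gives
$$\mathrm{Risk}(G)\ge\Lambda-\gamma(h^*-1)st^{g-1}-O(st^g).$$

If $G$ is finite, there are two cases. Either every user outside $B$ has $h_g\le h^*-1$, or $G\in\mathcal C_g$ has at most $d^g$ users, one of whom has $h_g\le h^*-1$. In both cases, (7) gives
$$\mathrm{Sil}(G)\ge\Lambda-\gamma(h^*-d^{-g})st^{g-1}-O(st^g).$$
For small $t$, both gaps are positive and uniform in $G$. They persist near $\nu_t$ as before. □

## 5 DESIGN FOR A HETEROGENEOUS POPULATION

This section proves Theorem 3.5, and its notation is independent of Section 4. We call a quantity *uncomputable* if no algorithm approximates it within $\varepsilon$, given its description and a rational $\varepsilon>0$. For a right action of a finitely generated free group on a finite set, $\mathrm{fix}(u)$ denotes the fraction of points fixed by the word $u$.

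**Theorem 5.1** (Bowen et al. [2024, 2025]). *Given words $u_1,\dots,u_m$ and a rational-valued function $Q:\{0,1\}^m\to[0,1]$, put $e_i(x)=\mathbf 1[xu_i=x]$. The supremum over finite actions of $\mathbb E_xQ(e_1(x),\dots,e_m(x))$, with $x$ uniform, is uncomputable.*

This is their theorem on the sofic value of subgroup tests, with the challenges of a test averaged into one function $Q$. We first make the objective linear, then express it through triangles, and finally realize it in the NDG.

### 5.1 FROM SUBGROUP TESTS TO TRIANGLES

**Lemma 5.2.** *Given finitely many words $u$ and rationals $b_u$, the supremum of $\sum_ub_u\,\mathrm{fix}(u)$ over finite actions is uncomputable.*

*Proof.* Given an instance of Theorem 5.1, add generators $J,a_1,\dots,a_m$, and put
$$E_0=1-\mathrm{fix}(J^2)+\mathrm{fix}(J),\qquad E_i=1-\mathrm{fix}(a_i)-\mathrm{fix}(a_iJ^{-1})+\mathrm{fix}(J),$$
$$E_i'=\mathrm{fix}(a_i)+\mathrm{fix}(u_i)-2\,\mathrm{fix}(a_iu_i)+2\,\mathrm{fix}(Ju_i)+2E_i .$$
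These bound from above the fractions of points $x$ that violate, respectively, the following conditions:

- $x$ lies on a 2-cycle of $J$;
- $xa_i\in\{x,xJ\}$;
- $xa_i=x$ if and only if $xu_i=x$.

For the last bound, note that a fixed point of $a_iu_i$ is fixed by both $a_i$ and $u_i$, or is fixed by $Ju_i$, or violates the second condition.

Let $E$ be the sum of all these expressions. For at least a $1-2E$ fraction of points $x$, both $x$ and $xJ$ satisfy every condition. Then $a_i$ fixes these two points if $e_i(x)=1$, and swaps them otherwise. Hence $a_A=\prod_{i\in A}a_i$ satisfies
$$2\cdot\mathbf 1[xa_A=x]-1=\prod_{i\in A}(2e_i(x)-1).$$
Write $Q(e)=\sum_Aq_A\prod_{i\in A}(2e_i-1)$. It follows that
$$\sum_Aq_A\big(2\,\mathrm{fix}(a_A)-1\big)-4E\sum_A|q_A|\le\mathbb E_xQ(e(x)).$$

Conversely, take two copies of any action of the original group. Let $J$ swap the copies, and let $a_i$ swap exactly the points that $u_i$ moves. Then $E=0$ and equality holds. So the two sides have the same supremum, and the left side is affine in fixed-point fractions. □

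An *$N$-lift* of a graph $H$ replaces each vertex by $N$ copies and each edge by a perfect matching. For a triangle $T$ of $H$, let $\mathrm{cl}(T)$ be the number of triangles above $T$, divided by $N$. Given numbers $p_a\in(0,1)$ on the vertices, put
$$\omega(T)=\sum_{a\in T}2p_a(1-2p_a),\qquad \Omega(H,p)=\inf_{\text{lifts}}\sum_T\omega(T)\,\mathrm{cl}(T).$$
For $d$-regular $H$, call $p$ *generic* if distinct multisets of $d$ vertices have distinct sums of $p$-values.

**Lemma 5.3.** *$\Omega(H,p)$ is uncomputable for regular $H$ and generic rational $p$.*

*Proof.* In Lemma 5.2 we may assume that the words are nontrivial and cyclically reduced, and that $|b_u|\le1/2$. Start with one 8-cycle for each generator, all sharing a base vertex. Each word $u$ traces a cyclically nonbacktracking closed walk $x_0,\dots,x_{m-1}$.

For each word, add a new cycle $y_0,\dots,y_{m-1}$, and join $y_i$ to $x_i$ and $x_{i+1}$. Split this cycle into three arcs with at least two edges each. Add a new triangle $T_u$, and join its three vertices to all vertices of the three respective arcs. The triangles containing some $y_i$ form the image of a triangulated annulus between the walk and $T_u$. The resulting graph has no triangles besides these and the triangles $T_u$.

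A lift defines an action of the generators by following the 8-cycles. Up to conjugacy and orientation, the permutation around $T_u$ is the permutation of $u$ multiplied by one conjugate of the permutation around each annulus triangle. Therefore
$$|\mathrm{cl}(T_u)-\mathrm{fix}(u)|\le\sum_{T\text{ in the annulus of }u}\big(1-\mathrm{cl}(T)\big). \tag{8}$$
Each annulus deformation retracts onto the boundary along which it is attached. So every action extends to a lift in which all right sides of (8) vanish.

Choose $p$ so that $2p_a(1-2p_a)$ equals $-b_u/3$ on $T_u$, and equals $-1$ elsewhere. Each annulus triangle then has weight at most $-2/3$. By (8), $\Omega$ equals a known constant minus $\sup\sum_ub_u\,\mathrm{fix}(u)$.

To make the graph regular, repeatedly take two copies and join each vertex of less than maximum degree to its twin. This creates no new triangle and doubles $\Omega$. Finally, perturb $p$ to a generic rational vector. This changes the objective by an arbitrarily small, computably bounded amount, uniformly over lifts. □

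### 5.2 FROM TRIANGLES TO DISCLOSURE

*Proof of Theorem 3.5.* Take $(H,p)$ from Lemma 5.3, and let $d$ be the degree of $H$. The types are the vertices of $H$. Put $\tau_a=\sum_{b\sim a}p_b$ and $\psi_a(m)=m(m-1)-2\tau_am$. For small rational $t$, define the threshold distribution of type $a$ by
$$\Pr[\ell\le m]=p_a+tm+t^2\psi_a(m),\qquad 0\le m\le d,$$
with the remaining mass at $d+1$. Threshold $\ell$ corresponds to cost $d+1-\ell$. Users inherit $p$, $\tau$ and $\psi$ from their types. All constants below are computable from $(H,p)$ and independent of the network.

**Expansion.** Let $r(v\mid A)$ be the probability that $v\notin A$ is silent when the users in $A$ are forced to disclose. Let $K_{v,A}$ be her number of silent neighbors when she is also forced to disclose. The two processes agree until $v$ falls silent. So she falls silent exactly when $\ell_v\le K_{v,A}$, and $K_{v,A}$ is independent of $\ell_v$. Hence
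$$r(v\mid A)=p_v+t\sum_{x\sim v,\ x\notin A}r(x\mid A\cup\{v\})+t^2\,\mathbb E\psi_v(K_{v,A}).$$
Iterating gives
$$r(v\mid\emptyset)=\sum_{P}t^{|P|}p_{\mathrm{end}(P)}+t^2\,\mathbb E\psi_v(K_{v,\emptyset})+t^3\sum_{x\sim v}\mathbb E\psi_x(K_{x,\{v\}})+O(t^4), \tag{9}$$
where $P$ ranges over self-avoiding walks from $v$ with $|P|\le3$ edges. In the last sum, we may replace $K_{x,\{v\}}$ by the number of threshold-$0$ neighbors of $x$ other than $v$.

For a neighbor $x$ of $v$, put $m_x=\sum_{z\sim x,\,z\ne v}p_z$. When $v$ is forced to disclose, $x$ is silent with probability $p_x+tm_x+O(t^2)$. Two neighbors $x$ and $y$ are both silent with probability
$$p_xp_y+t(p_ym_x+p_xm_y)+t\,\mathbf 1[x\sim y]\big(p_x(1-p_x)+p_y(1-p_y)\big)+O(t^2).$$
Indeed, to first order only one of the two has a positive threshold, and she responds only to neighbors of threshold $0$.

Now sum (9) over a network $G$ with $N$ users of each type. The number of self-avoiding walks of a given length at most two that end at a given user does not depend on $G$. For length three, it is $d(d-1)^2$ minus twice the number of her triangles. So each triangle $T$ of $G$ adds
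$$\sum_{x\in T}\big(-2p_x+4p_x(1-p_x)\big)=\omega(T)$$
to the coefficient of $t^3$.

Write $\bar p_v=\sum_{x\sim v}p_x$. The leading term of $\mathbb E\psi_v(K_{v,\emptyset})$ is $(\bar p_v-\tau_v)^2-\tau_v^2-\sum_{x\sim v}p_x^2$. By regularity, the total of its last two parts does not depend on $G$. Thus
$$|V(H)|\,\mathrm{Sil}(G)=A_0(t)+\frac{t^2}N\sum_v(\bar p_v-\tau_v)^2+\frac{t^3}N\Big(\sum_{T\subseteq G}\omega(T)+\sum_v\xi_v\Big)+O(t^4). \tag{10}$$
Here $A_0$ is a known polynomial. The term $\xi_v$ is a known bounded function of the type of $v$, the types of her neighbors, and the multiset of neighbor types of each neighbor.

**Reduction to lifts.** By genericity, $\bar p_v=\tau_v$ exactly when the neighbors of $v$ have the types prescribed by $H$. Suppose this fails for $b$ users. Then the second term of (10) is at least $c_1t^2b/N$, for a constant $c_1>0$.

The edges between the remaining users form partial matchings between adjacent types. Completing these matchings gives a lift of $H$ that differs from $G$ in $O(b)$ edges. This removes the second term of (10) and changes the third by $O(t^3b/N)$. For small $t$, lifts are therefore optimal up to $O(t^4)$.

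On lifts, $\sum_v\xi_v/N$ is a known constant. Consequently
$$|V(H)|\inf_G\mathrm{Sil}(G)=A_1(t)+t^3\,\Omega(H,p)+O(t^4)$$
for a known polynomial $A_1$. Approximating the infimum within $t^4$ would determine $\Omega(H,p)$ within $O(t)$, contradicting Lemma 5.3. □

## 6 CONCLUSIONS AND DISCUSSIONS

When privacy costs are unobserved, optimal content sharing does not reduce to choosing among a few standard shapes. For identically distributed costs, infinitely many shapes are needed to minimize risk or maximize disclosure in every degree $d\ge4$, and to maximize social welfare when $d\ge64$. Distributions with five cost values can single out highly symmetric finite geometries. With arbitrarily many types, the best disclosure rate cannot be computed.

These results concern exact and high-precision optimization. The gaps in Section 4 are of order $t^{2g-1}$, so a short list of approximately optimal networks may still exist. Theorem 3.5 lets the degree and the accuracy vary, uses zero-cost users, and does not address social welfare.

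Two ranges remain open. For $d=3$, our proofs for Risk and Sil go through if the cost $t$ in $\nu_t$ is replaced by $0$, but they do not settle the case of strictly positive costs. For social welfare, we have not optimized the bound $64$, and the degrees $3\le d<64$ are not covered.
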